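\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nd}[1]{\mathsf{#1}}

\title{The Penalty--Treewidth Trade-off in QUBO Formulations of Time-Expanded Multi-Commodity Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how far the QUBO for time-expanded multi-commodity flow can be improved by reformulation. Nikolidaki's formulation has treewidth independent of the horizon $T$, but its penalty $\rho=w_{\max}(T-1)R+1$ grows with the horizon, the largest cost and the total demand. We prove that this growth is unavoidable in every formulation built locally from the data of the time slots, with any number of auxiliary variables, any real coefficients and any layout. Let $\beta-1$ be the treewidth of the formulation, and let $\Phi$ be the largest energy change caused by one bit flip, in units of the energy separating the optimum from wrong answers. We construct networks on which $\beta\Phi\ge\rho/800$ unless $\beta$ is exponential in the number of nodes. The bound is unconditional, and it is tight up to a factor polynomial in the layer size and $\log\rho$. Two commodities already force $\beta\Phi=\Omega(w_{\max}T)$, whereas for one commodity the penalty can be made constant. A prediction of the optimal cost with error $D$ replaces $\rho$ by $D$, and this is tight in the same sense.
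\end{abstract}

\noindent{\small\textbf{Keywords:} Time-expanded graphs; multi-commodity flow; QUBO; penalty coefficient; treewidth; communication complexity; learning-augmented algorithms}

\section{Introduction}
An Ising machine offers a bounded range of coupling strengths. A quadratic unconstrained binary optimization (QUBO) problem is rescaled to fit this range, so a large penalty shrinks the energy difference between the optimum and a wrong answer. The size of the coefficients is therefore a resource, like the number of qubits and the connectivity.

Nikolidaki~\cite{nik} analyzes these resources for energy-aware multi-commodity flow (EA-MCF) on time-expanded graphs, a model of routing in satellite constellations. That QUBO has treewidth below $2n_{\max}$, where $n_{\max}$ is the number of variables per slot, and it is exact with the penalty
\begin{equation}\label{eq:rho}
\rho=w_{\max}(T-1)R+1 .
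\end{equation}
The treewidth does not depend on the horizon $T$, but the penalty does. We ask whether a better formulation can keep the treewidth small and improve on~\eqref{eq:rho}.

\paragraph{Why a new lower bound is needed.}
Showing that a smaller penalty fails in one particular QUBO does not answer the question. A different formulation may add auxiliary variables, change the encoding, and distort the energies of all non-optimal flows. This freedom is real: for a single commodity it reduces the coefficients to a constant (Theorem~\ref{thm:upper}). A lower bound must therefore use nothing except the correctness of the lowest energy levels.

\paragraph{Structural results.}
We describe a formulation by its \emph{bag size} $\beta$ and its \emph{stiffness} $\Phi$ (Section~\ref{sec:problem}). The bag size is one more than the treewidth of the graph that records which variables and which time slots occur together in a term. The stiffness is the largest effect of one bit flip when wrong answers cost at least one unit of energy. For every $k\ge300$ we construct networks with $O(\log k)$ nodes such that, for all sufficiently long horizons,
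\[
\beta>k/24\qquad\text{or}\qquad \beta\,\Phi\ge\rho/800
\]
(Theorem~\ref{thm:main}). Thus none of the factors $w_{\max}$, $T$ and $R$ can be removed from~\eqref{eq:rho}. Repeating each variable $q$ times divides $\Phi$ by about $q$ and multiplies $\beta$ by $q$, so repetition is essentially the best use of additional width until the width is exponential. At exponential width the stiffness can be made constant (Theorem~\ref{thm:upper}).

\paragraph{Learning-augmented.}
In~\cite{nik} a prediction serves as a starting point for the solver. We show that it can also improve the formulation. If the optimal cost is known up to an additive error $D$, the same trade-off holds with $D$ in place of $\rho$ (Theorem~\ref{thm:pred}).

\paragraph{Summary of results.}
We prove the lower bound, matching upper bounds, a separation between one and two commodities, and the corresponding bounds with predictions. As a consequence, no correct local formulation with horizon-independent bag size and energy scale has a horizon-independent annealing gap (Corollary~\ref{cor:gap} and the remark after it).

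\paragraph{Techniques.}
A separator splits the formulation into an early and a late part. We build instances from an early half $a$ and a late half $b$, and consider perfect matchings between all possible halves. The average ground energy of a matching is independent of the matching up to $\beta\Phi$. We then show that three matched pairs can be rearranged so that the sum of the optimal costs falls by \emph{exactly} one, while the sum of the ground energies falls by \emph{at least} one. The step can be repeated until the average cost has fallen by $\Omega(\rho)$. Each step yields another perfect matching, so no error accumulates, and the network can stay fixed while $T$ grows.

\paragraph{Related work.}
Coefficients can be reduced by auxiliary spins~\cite{oku}, by other integer encodings~\cite{karimi} and by preprocessing~\cite{mucke}; see~\cite{ohno} for a recent comparison. Alessandroni et al.~\cite{bigm} show that finding the best penalty in the standard reformulation is NP-hard, and Khubiyev et al.~\cite{khubiyev} state the sharp penalty threshold for the flow-balance QUBO of a shortest path. Both results concern a fixed form of the QUBO. The closest lower bounds for general encodings come from Hamiltonian simulation. Harley et al.~\cite{harley} show that encoding $n$ qutrits locally in $O(n)$ qubits needs interactions of strength $\Omega(n)$, but their encodings must reproduce the whole spectrum. Aharonov and Zhou~\cite{az} require only the ground space and the gap, as we do, but their obstruction to degree reduction relies on entanglement. We know of no earlier lower bound on the coefficients of a classical formulation in terms of its treewidth that allows arbitrary auxiliary variables.

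The idea of forcing a long descending chain of priorities comes from the study of $\mathrm{P}^{\mathrm{NP}}$~\cite{krentel,beigel} and its communication versions~\cite{gkpw,psw}. Lemma~\ref{lem:exchange} uses the density-restoring partition of~\cite{glmwz,gpw}. Our addition is the exchange argument on matchings, which allows arbitrarily many priority levels for a fixed separator. The flow gadgets are in the tradition of~\cite{eis,itai,bodlaender}, adapted to networks in which every node can store packets.

\paragraph{Organization.}
Sections~\ref{sec:background} and~\ref{sec:problem} give the background and the model. Sections~\ref{sec:cut}--\ref{sec:instances} prove the three ingredients of the lower bound, and Section~\ref{sec:main} combines them. Section~\ref{sec:upper} gives the upper bounds, Section~\ref{sec:pred} treats predictions, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}
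This section fixes the notation, which follows~\cite{nik}, and states the fact about treewidth that we need.

\subsection{Flows on Time-Expanded Graphs}
There is a node set $V$, and there are $T$ layers joined by the slots $t=0,\dots,T-2$. In each slot at most $N_L$ directed links are available, each with a capacity in $\{1,\dots,C_{\max}\}$ and a cost in $\{1,\dots,w_{\max}\}$. A packet either crosses one link during a slot or is held at its node. Holding has unlimited capacity and a cost in $\{0,\dots,w_{\max}\}$ that may depend on the node and the slot. Each of the $K$ commodities has a source, a destination and a demand of at most $C_{\max}$ packets, and $R$ is the total demand. EA-MCF asks for an integral flow of minimum cost $\OPT$ that delivers all packets by layer $T-1$. Every feasible flow costs less than $\rho$.

The QUBO of~\cite{nik} writes flows and slacks with $B=\lceil\log_2(C_{\max}+1)\rceil$ bits, which gives at most $n_{\max}=B[N_L(K+1)+|V|K]$ variables per slot. Its energy is the cost plus $\rho$ times the sum of the squared constraint residuals.

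\subsection{Balanced Separators}
If a graph has treewidth at most $\beta-1$ and $W$ is a set of its vertices, then there is a set $Z$ of at most $\beta$ vertices such that, after deleting $Z$, every component contains at most $|W|/2$ vertices of $W$~\cite[Lemma~7.19]{cygan}.

\section{Problem Formulation}\label{sec:problem}
This section defines the formulations to which the lower bound applies. A \emph{frame} consists of $V$, the commodities, $T$, and the bounds $N_L$, $C_{\max}$, $w_{\max}$. An instance of the frame is a sequence $I=(I_0,\dots,I_{T-2})$, where $I_t$ lists the links, capacities and costs of slot $t$.

\begin{definition}[Local formulation]
A \emph{formulation} for a frame consists of a finite set $Y$ of binary variables, a \emph{dependency graph} whose vertices are the variables and the slots, and the following maps.
\begin{enumerate}
\item An \emph{energy} $H(y;I)$, for $y\in\{0,1\}^Y$. It is a sum of real-valued terms, each depending only on the variables and slot data in one clique of the graph.
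\item For each slot $t$, a \emph{decoder}. It returns a flow on the edges of slot $t$ and depends only on $I_t$ and on the variables and slot data at the neighbours of $t$.
\end{enumerate}
The \emph{bag size} $\beta$ is the treewidth of the dependency graph plus one.
\end{definition}

\begin{definition}[Exactness and stiffness]
A formulation is \emph{exact} on a class of feasible instances if, for every $I$ in the class, every $y$ with $H(y;I)<\min H(\cdot\,;I)+1$ decodes to an optimal flow. Its \emph{stiffness} $\Phi$ is the maximum of $|H(y;I)-H(y';I)|$ over $I$ in the class and $y,y'$ at Hamming distance one.
\end{definition}

The QUBO of~\cite{nik} is an example, once $n_{\max}$ variables are reserved for each slot. Each of its terms involves the variables and data of at most two consecutive slots, so $\beta\le2n_{\max}+2$. It is integer-valued and its minimisers are optimal flows, so it is exact. For fixed $n_{\max}$ its stiffness is $O(\rho)$.

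\begin{remark}[Scope of the model]
The formulation may depend arbitrarily on the frame. It need not be quadratic, efficiently computable or laid out in time order, and its number of variables is unrestricted. A small bag size does exclude global preprocessing of the instance. Some such restriction is necessary, since a preprocessor could solve the instance and write the answer into the biases.
\end{remark}

\begin{remark}[Stiffness and coefficients]
An Ising energy with maximum degree $d$ and largest coefficient $\Lambda$ has $\Phi\le2(d+1)\Lambda$. On hardware of bounded degree our results therefore bound $\Lambda$ from below. Without a degree bound, a strong coupling can be spread over many auxiliary spins~\cite{oku}, which lowers $\Lambda$ but not $\Phi$.
\end{remark}

\section{Cutting the Horizon}\label{sec:cut}
This section shows that every formulation has a small separator between many early slots and many late slots, whatever its layout. Put $n=\lfloor(T-1)/8\rfloor$. A slot is \emph{idle} if it has no links and all its holding costs are zero. Given disjoint sets of slots $\mathcal A$ and $\mathcal B$, a family of instances $I(a,b)$ is \emph{split} if the data in $\mathcal A$ depend only on $a$, the data in $\mathcal B$ depend only on $b$, and all other slots are idle.

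\begin{lemma}[Cut]\label{lem:cut}
Let $T\ge9$ and $\beta\le(T-1)/4$. There are sets $\mathcal A,\mathcal B$ of $n$ slots each, with all of $\mathcal A$ earlier than all of $\mathcal B$, and a partition $y=(y_A,\zeta,y_B)$ of the variables with at most $\beta$ variables in $\zeta$, such that for every split family
\begin{equation}\label{eq:split}
H(y;I(a,b))=H_A(y_A,\zeta;a)+H_B(y_B,\zeta;b).
\end{equation}
The flow decoded on $\mathcal A$ depends only on $(y_A,\zeta,a)$, and the flow decoded on $\mathcal B$ only on $(y_B,\zeta,b)$.
\end{lemma}
\begin{proof}
Let $Z$ be a balanced separator for the set of the $T-1$ slots. Collect the remaining components, in non-increasing order of their number of slots, until they contain at least $(T-1)/4$ slots. They then contain at most $(T-1)/2$ slots, so the other components also contain at least $(T-1)/4$. This gives two non-adjacent sides with at least $2n$ slots each. Let side $A$ be the one whose $n$-th slot in time order is earlier. Let $\mathcal A$ be its first $n$ slots, and let $\mathcal B$ be the last $n$ slots of the other side. Let $\zeta$ consist of the variables in $Z$. Every clique, and the neighbourhood of every slot outside $Z$, lies in the union of $Z$ and one side. The claims follow. \qed
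\end{proof}

Write $E_A(\zeta;a)=\min_{y_A}H_A$ and $E_B(\zeta;b)=\min_{y_B}H_B$. Setting $\zeta$ to zero takes at most $\beta$ flips. Hence, whenever $I(a,b)$ belongs to the class under consideration,
\begin{equation}\label{eq:osc}
\bigl|E_A(\zeta;a)+E_B(\zeta;b)-E_A(0;a)-E_B(0;b)\bigr|\le\beta\Phi\qquad\text{for all }\zeta.
\end{equation}
A counting argument now gives a weak bound that holds for every constant bag size.

\begin{proposition}[No horizon-independent formulation]\label{prop:count}
Let $T\ge25$, and consider the frame with two nodes and one packet. A formulation with $\beta\le(T-1)/4$ that is exact on the instances with a unique optimum satisfies
\[
(4\beta\Phi+1)^{2^\beta}\ge M:=\lfloor w_{\max}(n-1)/2\rfloor .
\]
\end{proposition}
\begin{proof}
Let $0\le a,b<M$. The link from source to destination is available, at cost $1$, in the first slot of $\mathcal A$ and in the last slot of $\mathcal B$. The other slots of $\mathcal A$ charge a total of $2a$ for holding at the source, and the other slots of $\mathcal B$ charge a total of $2b+1$ for holding at the destination. The optimum is unique, and it uses the late link exactly when $a\le b$.

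By~\eqref{eq:osc} with $b=0$, the $M$ vectors $(E_A(\zeta;a)-E_A(0;a))_\zeta$ lie in a cube of side $2\beta\Phi$ and dimension at most $2^\beta$. If the inequality fails, two of them, for $a<a'$, differ by less than $1/2$ in every coordinate. Take $b=a$ and a ground state of $I(a,b)$. Keep $\zeta$ and $y_B$, and re-optimize $y_A$ for $a'$. The resulting energy exceeds the minimum for $I(a',b)$ by less than $1$. Yet the assignment decodes to the late link, which contradicts exactness. \qed
\end{proof}

This gives only a bound of order $T^{2^{-\beta}}$. The next three sections obtain a bound linear in $T$.

\section{An Exchange Lemma}\label{sec:exchange}
This section is purely combinatorial. Fix $k\ge300$ and an even integer $L\ge2$, and put
\[
m=72k,\qquad\Omega=\mathbb Z_m\times\{0,\dots,L-1\},\qquad\kappa=9/8,\qquad\theta=\kappa/|\Omega|.
\]
Note that $kL\theta=1/64$. Consider words $a,b\in\Omega^k$ with letters $a_g=(x_g,u_g)$ and $b_g=(x'_g,v_g)$. An index $g$ is \emph{common} if $x_g=x'_g$. The pair $(a,b)$ is \emph{valid} if it has a common index and the minimum of $u_g+v_g$ over the common indices is attained only once. That index is the \emph{winner}, and the minimum is $\val(a,b)$. A \emph{matching} is a set of pairs with distinct first words and distinct second words.

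\begin{lemma}[Exchange]\label{lem:exchange}
Let $\mathcal C$ be a matching of valid pairs, all with the same winner $g_0$ and with values in $[L/2,L-1]$. Suppose that $|\mathcal C|>4\kappa^{-(k-1)/2}|\Omega|^k$. Then $\mathcal C$ contains three distinct pairs $p^i=(a^i,b^i)$, $i=0,1,2$, such that
\begin{enumerate}
\item[(i)] $(a^0,b^1)$ and $(a^2,b^0)$ are valid, with values $\val(p^1)$ and $\val(p^2)$ respectively;
\item[(ii)] $(a^1,b^2)$ is valid, its value is $\val(p^0)-1$, and its winner is not $g_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Cells.} Start with $\mathcal R=\mathcal C$. For a set of indices $J\ni g_0$ and $\xi\in\Omega^J$, let $\mathcal R_{J,\xi}$ be the set of pairs in $\mathcal R$ whose first word equals $\xi$ on $J$. As long as $|\mathcal R|\ge|\mathcal C|/4$, choose $(J,\xi)$ to maximise $|\mathcal R_{J,\xi}|\,\theta^{-|J|}$, call $\mathcal R_{J,\xi}$ an \emph{$A$-cell} with fixed set $J$, and remove it from $\mathcal R$. Maximality gives the following property.
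\begin{quote}
$(*)$ For a uniformly random pair of the cell, the first word takes prescribed letters at $j$ given indices outside $J$ with probability at most $\theta^j$.
\end{quote}
The choice $J=\{g_0\}$ shows that the maximum is at least $|\mathcal R|/\kappa$. It is at most $|\Omega|^k\kappa^{-|J|}$, because the first words are distinct. Therefore $\kappa^{|J|-1}\le4|\Omega|^k/|\mathcal C|$, and so
\begin{equation}\label{eq:J}
|J\setminus\{g_0\}|<(k-1)/2 .
\end{equation}
Starting again from $\mathcal C$, define \emph{$B$-cells} in the same way using the second words.

\emph{Partners.} Let $p^0$ and $p^1$ lie in an $A$-cell with fixed set $J$. Call $p^1$ a \emph{partner} of $p^0$ if $p^1\neq p^0$ and $(a^0,b^1)$ has no common index outside $J$. The pair $(a^0,b^1)$ agrees with $p^1$ on $J\ni g_0$, so in this case it is valid and has value $\val(p^1)$.

Fix $p^1$ and draw $p^0$ uniformly from the cell. By $(*)$, the event $p^0=p^1$ has probability at most $\theta$, and each index outside $J$ is common with probability at most $L\theta$. Thus $p^1$ fails to be a partner with probability at most $kL\theta=1/64$. Call $p^0$ \emph{$A$-good} if at least $15/16$ of its cell are partners of $p^0$. By Markov's inequality, at most a quarter of each cell is not $A$-good. Less than a quarter of $\mathcal C$ lies in no cell, so more than half of $\mathcal C$ is $A$-good.

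Symmetrically, partners $p^2$ of $p^0$ in a $B$-cell are defined through $(a^2,b^0)$, and more than half of $\mathcal C$ is $B$-good. Fix a pair $p^0$ that is good on both sides. Let $J_A$ and $J_B$ be the fixed sets of its cells, and let $\nu=\val(p^0)$. By~\eqref{eq:J} there is an index $g\notin J_A\cup J_B$.

\emph{Creating the value $\nu-1$.} Draw $p^1$ from the $A$-cell and $p^2$ from the $B$-cell of $p^0$, uniformly and independently. A \emph{hit} is the event that $a^1_g=(x,u)$ and $b^2_g=(x,\nu-1-u)$ for some $x\in\mathbb Z_m$ and $0\le u<\nu$. There are $N=m\nu$ such pairs of letters, no two of them share a first or a second letter, and $N\theta=\kappa\nu/L\ge1/2$.

Let $\alpha(\omega)$ be the probability that $p^1$ is a partner of $p^0$ and $a^1_g=\omega$. Define $\alpha'(\omega)$ likewise for $p^2$ and $b^2_g$. Then $\alpha\le\theta$ and $\sum_{\omega}(\theta-\alpha(\omega))\le9/8-15/16=3/16$, and the same holds for $\alpha'$. Sum the inequality $\alpha\alpha'\ge\theta^2-\theta(\theta-\alpha)-\theta(\theta-\alpha')$ over the $N$ pairs of letters. This gives
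\[
\Pr[\text{hit, and both are partners}]\ge N\theta^2-\tfrac38\theta\ge N\theta^2/4 .
\]

\emph{Avoiding other common indices.} Let $g'\ne g$ lie outside $J_A$. The letter $b^2_g$ can take part in a hit with probability at most $N\theta$. Given such a $p^2$, a hit prescribes $a^1_{g}$, and making $g'$ common in $(a^1,b^2)$ leaves $L$ choices for $a^1_{g'}$. By $(*)$, a hit with $g'$ common has probability at most $N\theta\cdot L\theta^2$. The same bound holds for $g'\neq g$ outside $J_B$. Summed over $g'\notin(J_A\cap J_B)\cup\{g\}$, these probabilities amount to at most $N\theta^2/64$.

Hence there are partners $p^1,p^2$ with a hit such that all common indices of $(a^1,b^2)$ other than $g$ lie in $J_A\cap J_B$. On that set $(a^1,b^2)$ agrees with $p^0$, so those indices have values at least $\nu$. This proves~(ii), which also implies $p^1\ne p^2$. Statement~(i) holds because $p^1$ and $p^2$ are partners. \qed
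\end{proof}

\section{The Hard Instances}\label{sec:instances}
This section realizes the pairs $(a,b)$ as instances of EA-MCF on a network with only $O(\log k)$ nodes. The parameter $h$ controls an amplifier, which supplies the factor $R$ in the lower bound. The case $h=0$ has no amplifier and can be read first.

\begin{lemma}[Hard frames]\label{lem:instances}
There is an absolute constant $C\ge1$ with the following property. Let $k\ge300$, $0\le h\le\lceil\log_2k\rceil$, $T\ge Ck\log_2k$ and $w_{\max}\ge1$. There is a frame $\mathcal F(k,h,T,w_{\max})$, whose nodes and commodities depend only on $k$ and $h$, with
\[
|V|=O(\log k),\quad K=2+2h,\quad N_L=1,\quad C_{\max}=2k,\quad R\le4k+4\cdot2^h .
\]
Let $\lambda\le w_{\max}T/20$ be a positive even integer, let $L=2^h\lambda$, and let $\mathcal A,\mathcal B$ be sets of $n$ slots with $\mathcal A$ earlier than $\mathcal B$. Then there is a split family $I(a,b)$, $a,b\in\Omega^k$, such that for every valid pair
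\begin{enumerate}
\item[(i)] the optimal flow is unique and costs $U+\val(a,b)$, where $U$ depends only on $k$, $h$ and $\lambda$;
\item[(ii)] the word $a$ and the restriction of the optimal flow to $\mathcal A$ determine the winner.
\end{enumerate}
\end{lemma}
\begin{proof}
We describe a schedule for side $A$ and one for side $B$, to be placed in the slots of $\mathcal A$ and $\mathcal B$. Unused slots are idle and have no effect. Every link occupies its own slot and has cost $1$, and the links of a path appear in order. Capacities are $1$ and holding is free, unless stated otherwise.

\emph{Rounds.} Let $r=\lceil\log_2(km)\rceil$, and fix an injective code $c:\{1,\dots,k\}\times\mathbb Z_m\to\{0,1\}^r$. The \emph{blue} commodity sends $2k$ packets from $\nd s$ to $\nd d$. The \emph{red} commodity sends $k-1+r$ packets from $\nd s'$ to $\nd d'$. Side $A$ begins with the link $\nd s'\to\nd f_0$ of capacity $k-1$ and the links $\nd s'\to\nd p_j$, $1\le j\le r$. Side $B$ ends with the link $\nd f_2\to\nd d'$ of capacity $k-1$ and the links $\nd q_j\to\nd d'$.

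Each side has one \emph{round} for every index $g$, in an order chosen below. A round consists of the link $\nd s\to\nd e$, a bypass, a main path, and the link $\nd e'\to\nd d$:
\[
\begin{array}{lll}
&\text{bypass}&\text{main path}\\
A:\ &\nd e\to\nd f_0\to\nd f_1\to\nd e',\quad&\nd e\to\nd p_1\to\nd m_{1,c_1}\to\cdots\to\nd p_r\to\nd m_{r,c_r}\to\text{tail}\to\nd e',\\
B:\ &\nd e\to\nd f_1\to\nd f_2\to\nd e',\quad&\nd e\to\nd m_{1,c'_1}\to\nd q_1\to\cdots\to\nd m_{r,c'_r}\to\nd q_r\to\text{tail}\to\nd e'.
\end{array}
\]
Here $(c_j)=c(g,x_g)$ and $(c'_j)=c(g,x'_g)$. The tail is a path on $2h$ nodes, described below, from which $\nd d'$ cannot be reached.

\emph{Selection.} Consider a feasible flow. The links at each of $\nd s,\nd d,\nd s',\nd d'$ have total capacity equal to the demand, so they are saturated by the corresponding commodity. In every round one blue packet leaves $\nd s$ and one enters $\nd d$. Thus all blue packets are at $\nd s$ or $\nd d$ between rounds, and in each round a blue packet traverses the whole bypass or the whole main path. Call the round \emph{open} in the first case. Other packets can use a main path only in an open round.

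No red packet can visit $\nd e$ or $\nd e'$. The $k-1$ red packets at $\nd f_0$ must therefore cross $\nd f_0\to\nd f_1$ and $\nd f_1\to\nd f_2$, so each side has at most one open round. Each side has at least one, because a red packet must leave $\nd p_1$ and a red packet must reach $\nd q_1$.

Only one red packet can ever leave $\nd p_j$, so no second one enters it. The last red packet cannot enter the tail. Hence the open round of side $A$ leaves one red packet at each $\nd m_{j,c_j}$. Only one red packet can ever enter $\nd q_j$, and it is needed for the link to $\nd d'$, so $\nd q_j$ forwards none along the main path. Hence a red packet is at $\nd m_{j,c'_j}$ before the open round of side $B$. The two codewords are therefore equal, so both sides open the same index $g$, and $g$ is common. Conversely, each common index determines exactly one feasible routing of red and blue. All main paths have the same length, so the cost of the links in this routing depends only on $k$ and $h$.

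\emph{Fees.} We can charge any integer fee $\phi_g\ge0$ for opening round $g$. On side $A$, order the rounds by non-decreasing fee. Before each round, insert link-free slots whose holding costs at $\nd p_1$ add up to the increment of the fee. The red packet waiting there pays exactly $\phi_g$. On side $B$, use non-increasing order and charge the decrements at $\nd q_1$ after each round, ending at zero. Each side needs at most $k+\max_g\phi_g/w_{\max}$ slots for this. If $h=0$, take the fees $u_g$ and $v_g$.

\emph{Amplifier.} If $h\ge1$, each side has its own copy of the following nodes and commodities. For $1\le i\le h$, commodity $i$ sends $2^i$ packets from $\nd s_i$ to $\nd d_i$. Each round is assigned digits $\epsilon_1,\dots,\epsilon_h\in\{0,1\}$. For $i=1,\dots,h$ in turn, its tail passes through $\nd s_i\to\nd d_i$ if $\epsilon_i=1$, and through two dummy nodes otherwise. After all rounds of the side come the blocks $i=1,\dots,h$. Block $i$ consists of the following links of capacity $2^i$, in this order, omitting those that mention the index $h+1$:
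\begin{gather*}
\nd s_i\to\nd z_{i1},\quad\nd s_{i+1}\to\nd z_{i1},\quad\nd s_{i+1}\to\nd z_{i3},\quad\nd z_{i1}\to\nd z_{i2}\to\nd z_{i3}\to\nd z_{i4},\\
\nd z_{i2}\to\nd d_{i+1},\quad\nd z_{i4}\to\nd d_{i+1},\quad\nd z_{i4}\to\nd d_i .
\end{gather*}
Just before block $h$, insert $\lceil\lambda/w_{\max}\rceil$ link-free slots that charge a total of $\lambda$ for holding at $\nd s_h$.

Let $\epsilon$ be the digits of the open round. A packet of commodity $i$ can leave $\nd s_i$ in three ways.
\begin{enumerate}
\item It uses the tail and pays at least $1$. At most $\epsilon_i$ packets can do so.
\item It enters block $i-1$ at $\nd z_{i-1,1}$ or $\nd z_{i-1,3}$ (if $i\ge2$) and pays at least $3$.
\item It enters $\nd z_{i1}$. It must then traverse both $\nd z_{i1}\to\nd z_{i2}$ and $\nd z_{i3}\to\nd z_{i4}$, and it pays $5$, plus $\lambda$ if $i=h$.
\end{enumerate}
Each of the two links in the third option has spare capacity at most the number of packets of commodity $i$ that avoid this option. Put $\xi_0=0$ and $\xi_i=2\xi_{i-1}+\epsilon_i<2^i$. By induction, at most $\xi_{i-1}$ packets of commodity $i$ use each entry of block $i-1$, and at most $\xi_i$ avoid the third option. All these bounds are attained simultaneously by routes of lengths exactly $1$, $3$ and $5$, and every other routing costs strictly more. The cheapest routing is thus unique. It costs $\lambda(2^h-\xi_h)+\ell$, where the link cost $\ell=\ell(\epsilon)$ is below $10\cdot2^h$.

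Write $u_g=\lambda\mu+u'$ with $0\le\mu<2^h$ and $0\le u'<\lambda$. Give round $g$ of side $A$ the digits for which $\xi_h=2^h-1-\mu$, and the fee $\phi_g=u'+10\cdot2^h-\ell$. The fee and the amplifier together cost $u_g+\lambda+10\cdot2^h$. Treat side $B$ in the same way with $v_g$.

\emph{Conclusion.} For each common index $g$, the cheapest flow that opens $g$ is unique and costs $U+u_g+v_g$, with $U$ as stated. This proves~(i). The open round is visible in the blue flow on $\mathcal A$, which proves~(ii). Each side uses at most $2\lambda/w_{\max}+O(k\log k)\le T/10+O(k\log k)$ slots, which is at most $n$ if $C$ is large enough. Finally, $|V|=4r+16h+9$ and $R=3k+r-1+4(2^h-1)$. \qed
\end{proof}

\section{The Penalty Lower Bound}\label{sec:main}
This section combines the three lemmas. We first prove a bound for instances whose optimal cost lies in a known interval, since Section~\ref{sec:pred} needs this form.

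\subsection{The Trade-off}
\begin{proposition}[Bound on a cost interval]\label{prop:interval}
Let the frame, $L$ and $U$ be as in Lemma~\ref{lem:instances}. Consider a formulation that is exact on the instances with a unique optimum and $\OPT\in[U,U+L-1]$. If $\beta\le k/24$, then $\beta\Phi\ge L/4$.
\end{proposition}
\begin{proof}
Take $\mathcal A,\mathcal B$ from Lemma~\ref{lem:cut} and the family $I(a,b)$ from Lemma~\ref{lem:instances}. For each valid pair of value at most $L-1$, fix a ground state, and let $E(a,b)$ be its energy. We consider \emph{perfect} matchings $\mathcal M$, that is, matchings of $|\Omega|^k$ such pairs. By~\eqref{eq:osc},
\[
0\le\sum_aE_A(0;a)+\sum_bE_B(0;b)-\sum_{(a,b)\in\mathcal M}E(a,b)\le|\Omega|^k\beta\Phi .
\]
The first two sums do not depend on $\mathcal M$. The total ground energies of any two perfect matchings therefore differ by at most $|\Omega|^k\beta\Phi$.

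Start by matching each $a$ with the word $b$ given by $b_1=(x_1,L-1-u_1)$ and $b_g=(x_g+1,u_g)$ for $g\ge2$. All these pairs are valid, with value $L-1$. Repeat the following step as long as at least half of the pairs have value at least $L/2$.

Classify those pairs by their winner and by the part $\zeta$ of their ground state. Some class $\mathcal C$ has at least $|\Omega|^k/(2k\,2^\beta)$ members. Since $\kappa^6>2$, $\beta\le k/24$ and $k\ge300$,
\[
8k\,2^\beta\le2^{(k-1)/12}<\kappa^{(k-1)/2},
\]
so Lemma~\ref{lem:exchange} applies to $\mathcal C$. Replace $p^0,p^1,p^2$ by $(a^0,b^1)$, $(a^2,b^0)$ and $(a^1,b^2)$. The result is again a perfect matching, and the sum of its values has fallen by exactly $1$.

Let $(y_A^i,\zeta,y_B^i)$ be the ground state of $p^i$. For the three new pairs consider the assignments
\[
(y_A^0,\zeta,y_B^1),\qquad(y_A^2,\zeta,y_B^0),\qquad(y_A^1,\zeta,y_B^2).
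\]
By~\eqref{eq:split}, their energies add up to $E(p^0)+E(p^1)+E(p^2)$. On $\mathcal A$, the third assignment decodes to the optimal flow of $p^1$. The pairs $p^1$ and $(a^1,b^2)$ have the same first word and different winners, so by Lemma~\ref{lem:instances}(ii) the decoded flow is not optimal for $I(a^1,b^2)$. By exactness, the energy of this assignment is at least $E(a^1,b^2)+1$. Hence the total ground energy falls by at least $1$ in each step.

When the process stops, more than half of the values are at most $L/2-1$, and none exceeds $L-1$. It has therefore made at least $|\Omega|^kL/4$ steps. Thus $|\Omega|^kL/4\le|\Omega|^k\beta\Phi$. \qed
\end{proof}

\begin{theorem}[Penalty--treewidth trade-off]\label{thm:main}
Let $k\ge300$, $T\ge Ck\log_2k$ and $w_{\max}\ge1$. Consider a formulation for $\mathcal F(k,h,T,w_{\max})$ that is exact on the instances with a unique optimum and has bag size $\beta\le k/24$.
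\begin{enumerate}
\item[(i)] If $h=0$, so that there are two commodities, then $\beta\Phi\ge w_{\max}T/100$.
\item[(ii)] If $h=\lceil\log_2k\rceil$, then $\beta\Phi\ge\rho/800$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\lambda=2\lfloor w_{\max}T/40\rfloor\ge w_{\max}T/25$. Proposition~\ref{prop:interval} gives $\beta\Phi\ge2^hw_{\max}T/100$, which proves~(i). In case~(ii) we have $R\le8\cdot2^h$ and $w_{\max}TR\ge\rho$. \qed
\end{proof}

These frames have $n_{\max}=O(\log^3k)$. The theorem thus covers bag sizes up to $2^{\Omega(|V|)}$, which is superpolynomial in the bag size of the QUBO of~\cite{nik}.

\subsection{The Annealing Gap}
The annealing gap is at most the difference between the two lowest eigenvalues of the problem Hamiltonian, counted with multiplicity, because the path ends at that Hamiltonian.

\begin{corollary}[Gap of any local formulation]\label{cor:gap}
Consider a formulation for $\mathcal F(k,0,T,w_{\max})$ with $\beta\le k/24$. Suppose that, on every instance with a unique optimum, its ground states decode to that optimum and no flip changes the energy by more than $\Phi$. Then some such instance has annealing gap at most $100\beta\Phi/(w_{\max}T)$, for every driver and every path.
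\end{corollary}
\begin{proof}
Let $\delta$ be the smallest final gap among these finitely many instances. If $\delta>0$, then $H/\delta$ is exact and has stiffness at most $\Phi/\delta$. Apply Theorem~\ref{thm:main}(i). \qed
\end{proof}

\begin{remark}[Horizon-independence]
The first open problem of~\cite{nik} asks for a gap independent of $T$ when $n_{\max}$, the ranges of the data and the penalty are fixed. In that regime $\beta$ and $\Phi$ are constants. The corollary shows that no reformulation of subexponential bag size can then be both correct and uniformly gapped. With Proposition~\ref{prop:count} in place of Theorem~\ref{thm:main}, the same proof shows that the gap tends to zero for every constant $\beta$. Neither argument determines the true size of the gap in the interior of the path.
\end{remark}

\section{Matching Upper Bounds}\label{sec:upper}
This section shows that Theorem~\ref{thm:main} is nearly tight, and that it needs both a second commodity and a bound on $\beta$. We use two known devices: repetition of variables, as in nested quantum annealing correction~\cite{vinci}, and locally checkable labels~\cite{kkp}.

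\begin{lemma}[Repetition]\label{lem:rep}
Given an exact quadratic formulation and an integer $q\ge1$, there is one with bag size at most $q\beta$ and stiffness at most $3\Phi/q$.
\end{lemma}
\begin{proof}
Replace each $y_i$ by $q$ copies with mean $\bar y_i$. Extend $H$ multilinearly, and use the energy
\[
H'=H(\bar y)+2\Phi\sum_i\bar y_i(1-\bar y_i).
\]
Decode through the majority values $y^*$. The partial derivatives of $H$ on the unit cube are bounded by $\Phi$, and $|\bar y_i-y_i^*|\le2\bar y_i(1-\bar y_i)$. Hence $H'\ge H(y^*)$, with equality when all copies agree, so $H'$ is exact. A flip moves one $\bar y_i$ by $1/q$ and changes $H'$ by at most $3\Phi/q$. \qed
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
There is $\beta_0=\mathrm{poly}(n_{\max},\log\rho)$ such that every frame has quadratic formulations, exact on all feasible instances, with
\begin{enumerate}
\item[(i)] $\beta\le q\beta_0$ and $\Phi=O(\rho/q)$, for every integer $q\ge1$;
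\item[(ii)] $\beta\le\beta_0$ and $\Phi=O(1)$, if $K=1$;
\item[(iii)] $\beta\le2^{O(n_{\max})}\beta_0$ and $\Phi=O(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Give each layer a binary label that records the accumulated cost and the number of packets of each commodity at each node. For each slot $t$, a Boolean circuit reads $I_t$, the flow bits of the slot and the two adjacent labels. It checks conservation, capacities and the update of the cost. The first and last circuits also check the boundary conditions.

Use AND, NOT and copy gates with fan-out at most two, and introduce one variable per wire. Penalize these gates by $xy-2xz-2yz+3z$, $(x+z-1)^2$ and $(x-z)^2$, where $z$ is the output. Add squared terms that tie the data inputs to the bits of $I_t$ and the circuit outputs to $1$. The sum $P$ of all terms is a non-negative integer, and it vanishes exactly on accepting computations. Each variable occurs in $O(1)$ terms, so a flip changes $P$ by $O(1)$. The wires of circuit $t$, together with slot $t$, form one bag of a path decomposition. The decoders read the flow bits.

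(i) Let $\Gamma$ be the final cost label, written with $\lceil\log_2\rho\rceil$ bits. The energy $\rho P+\Gamma$ is exact and has stiffness $O(\rho)$. Apply Lemma~\ref{lem:rep}.

(ii) A feasible single-commodity flow is optimal if and only if there are node potentials under which every residual edge has non-negative reduced cost~\cite[Chapter~9]{amo}. Shortest-path distances give integral potentials of absolute value at most $w_{\max}|V|T$. Add the potentials to the labels, and let the circuits check this condition. The energy $P$ alone is then exact.

(iii) Add to each label a table that gives, for each of the at most $2^{n_{\max}}$ placements of the packets, the least cost of reaching it. Each circuit verifies the next table by enumerating the flow bits of its slot. The last circuit checks that $\Gamma$ equals the entry of the final placement. Again $P$ is exact. \qed
\end{proof}

On the frames of Theorem~\ref{thm:main}(ii), the least possible stiffness therefore lies between $\rho/(800\beta)$ and $O(\beta_0\rho/\beta)$ throughout the range $\beta_0\le\beta\le k/24$.

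\begin{remark}[One commodity versus two]
Take $h=0$, $w_{\max}=1$ and $k=\lceil\sqrt T\,\rceil$, so that $n_{\max}=O(\log^2T)$. For large $T$, Theorem~\ref{thm:main}(i) shows that bag size $\mathrm{poly}(n_{\max},\log\rho)$ forces $\Phi\ge T/\mathrm{polylog}\,T$ with two commodities. With one commodity, a bag size of this order permits $\Phi=O(1)$.
\end{remark}

\section{Learning-Augmented Formulations}\label{sec:pred}
This section lets the formulation depend on a prediction of the optimal cost, given as an integer interval $[U,U+D]$ with $D\ge1$. Exactness is required only on the instances for which the interval contains $\OPT$.

\begin{theorem}[Value of a cost prediction]\label{thm:pred}
\begin{enumerate}
\item[(i)] For every frame, every interval and every integer $q\ge1$, there is an exact quadratic formulation with $\beta\le q\,\mathrm{poly}(n_{\max},\log\rho)$ and $\Phi=O(D/q)$.
\item[(ii)] Consider $\mathcal F(k,h,T,w_{\max})$, and let $2^{h+1}\le D\le2^hw_{\max}T/20$. There is $U$ such that every exact formulation with $\beta\le k/24$ satisfies $\beta\Phi\ge D/8$.
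\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume that the interval lies in $[0,\rho]$. In the proof of Theorem~\ref{thm:upper}, add a number $\Gamma'$ with $\lceil\log_2(D+1)\rceil$ bits, and let the last circuit check that $\Gamma=U+\Gamma'$. Use the energy $(D+1)P+\Gamma'$. An optimal flow has energy at most $D$, and every assignment with $P\ge1$ has energy at least $D+1$. An assignment with $P=0$ encodes a feasible flow, and its energy is the cost minus $U$. The formulation is thus exact, with stiffness $O(D)$. Apply Lemma~\ref{lem:rep}.

(ii) Apply Proposition~\ref{prop:interval} with $\lambda=2\lfloor D/2^{h+1}\rfloor$, for which $D/2\le L\le D$. \qed
\end{proof}

\begin{remark}[Predicted flows]
Let $\hat f$ be a feasible flow whose normalised error $\|\hat f-f^*\|_1/\|f^*\|_1$ is known to be at most $\eta$, where $f^*$ is optimal. Both flows have mass $(T-1)R$, so $\mathrm{cost}(\hat f)-\OPT\le\eta\rho/2$, as in~\cite{nik}. Part~(i) with $q=1$ then gives stiffness $O(1+\eta\rho)$. Part~(ii) shows that a formulation which sees only the predicted cost interval cannot do substantially better. It makes no claim about formulations that read the whole predicted flow.
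\end{remark}

\section{Conclusions}\label{sec:conclusions}
We showed that the growth of the penalty $\rho=w_{\max}(T-1)R+1$ is inherent in local formulations of EA-MCF. On suitable networks, bag size times stiffness is $\Omega(\rho)$ until the bag size is exponential in the number of nodes (Theorem~\ref{thm:main}), and repetition of variables nearly attains this bound. The bound can be beaten with a single commodity, with exponential width, or with a prediction of the optimal cost (Theorems~\ref{thm:upper} and~\ref{thm:pred}).

One range is not settled. For a fixed network and a constant bag size above the exponential threshold, Proposition~\ref{prop:count} gives only a small power of $T$.

\begin{problem}[Large constant bag size]
Fix the nodes, the commodities and the ranges of the data. Is $\Phi=\Omega(T)$ for every constant $\beta$?
\end{problem}

\begin{thebibliography}{99}
\bibitem{nik} A. Nikolidaki. Learning-augmented QUBO for time-expanded multi-commodity flow. arXiv preprint, November 2026.
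\bibitem{az} D. Aharonov, L. Zhou. Hamiltonian sparsification and gap-simulations. ITCS 2019. arXiv:1804.11084.
\bibitem{amo} R. Ahuja, T. Magnanti, J. Orlin. \emph{Network Flows}. Prentice Hall, 1993.
\bibitem{bigm} E. Alessandroni, S. Ramos-Calderer, I. Roth, E. Traversi, L. Aolita. Alleviating the quantum Big-$M$ problem. arXiv:2307.10379.
\bibitem{beigel} R. Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity} 4, 1994.
\bibitem{bodlaender} H. Bodlaender, I. Mannens, J. Oostveen, S. Pandey, E. J. van Leeuwen. The parameterised complexity of integer multicommodity flow. arXiv:2310.05784.
\bibitem{cygan} M. Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{eis} S. Even, A. Itai, A. Shamir. On the complexity of timetable and multicommodity flow problems. \emph{SIAM J. Comput.} 5, 1976.
\bibitem{gkpw} M. G\"o\"os, P. Kamath, T. Pitassi, T. Watson. Query-to-communication lifting for $\mathrm{P}^{\mathrm{NP}}$. CCC 2017.
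\bibitem{glmwz} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. STOC 2015.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
\bibitem{harley} D. Harley et al. Going beyond gadgets: the importance of scalability for analogue quantum simulators. arXiv:2306.13739.
\bibitem{itai} A. Itai. Two-commodity flow. \emph{J. ACM} 25, 1978.
\bibitem{karimi} S. Karimi, P. Ronagh. Practical integer-to-binary mapping for quantum annealers. arXiv:1706.01945.
\bibitem{khubiyev} K. Khubiyev, Y. Kholodov, A. Petrenko. Quantum-annealing-assisted search-space reduction for large-scale shortest-path computation. arXiv:2611.29724.
\bibitem{kkp} A. Korman, S. Kutten, D. Peleg. Proof labeling schemes. \emph{Distributed Computing} 22, 2010.
\bibitem{krentel} M. Krentel. The complexity of optimization problems. \emph{J. Comput. Syst. Sci.} 36, 1988.
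\bibitem{mucke} S. M\"ucke, T. Gerlach, N. Piatkowski. Optimum-preserving QUBO parameter compression. arXiv:2307.02195.
\bibitem{ohno} K. Ohno, N. Togawa. Mitigating precision errors in quantum annealing via coefficient reduction of embedded Hamiltonians. arXiv:2604.03546.
\bibitem{oku} D. Oku, M. Tawada, S. Tanaka, N. Togawa. How to reduce the bit-width of an Ising model by adding auxiliary spins. \emph{IEEE Trans. Computers} 71, 2022.
\bibitem{psw} T. Pitassi, M. Shirley, T. Watson. Nondeterministic and randomized Boolean hierarchies in communication complexity. ICALP 2020.
\bibitem{vinci} W. Vinci, T. Albash, D. Lidar. Nested quantum annealing correction. \emph{npj Quantum Information} 2, 2016.
\end{thebibliography}

\end{document}
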